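# The exact price of robustness in resampling tests of conditional independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional randomization test (CRT) and the conditional permutation test (CPT) accept any test statistic, but their Type I error can be inflated once the model for $X|Z$ has error of order $n^{-1/2}$. We determine how far this can be improved with a second model, for $Y|Z$. We consider all resampling schemes that are fixed before the statistic is chosen. The models are continuous, and the model errors and signals are of order $n^{-1/2}$, with no smoothness restrictions. If a scheme reduces the worst-case squared bias from model error to a fraction $\lambda\in[0,1]$ of that of the CRT, then the relative efficiency it can guarantee over all alternatives and levels is at most $(1+3\lambda)/4$. An explicit scheme attains this bound for every $\lambda$. In particular, double robustness for every statistic costs exactly a factor of four in worst-case sample size, and this holds at each fixed level and signal strength. The proof rests on a sharp variance inequality for random contingency tables.

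## 1 Introduction

Testing the hypothesis $H_0: X\perp\!\!\!\perp Y\mid Z$ with a continuous confounder $Z$ requires some knowledge of the distribution [19]. In the CRT of Candès et al. [5] and the CPT of Berrett, Wang, Barber and Samworth [3], this knowledge is a model for $X|Z$. The model is used to generate copies of the data, and the analyst may then compare data and copies through any statistic.

This freedom makes the tests sensitive to model error. Berrett et al. bound the excess Type I error of both tests by the total variation distance between the true and modeled laws of the whole vector $(X_1,\dots,X_n)$. They show that the bound is essentially attained by the CRT, which leaves open whether some other way of resampling does better. Their paper ends by asking whether finite-sample guarantees of this kind are available for a method that treats $X$ and $Y$ more symmetrically.

We find the best trade-off between robustness and power over all resampling schemes that have access to models for both $X|Z$ and $Y|Z$.

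### 1.1 Summary of contributions

We describe a scheme by two numbers, defined in Section 3 for continuous models and perturbations of order $n^{-1/2}$. Its *sensitivity* $\lambda$ measures the Type I error under the worst model error and the worst statistic. Its *efficiency* $e$ measures the power against the worst alternative with the best statistic. Both refer to all levels and all sizes of perturbation, and both equal one for the CRT. The scheme may not depend on the statistic.

Our main result, Theorem 3, is that every scheme satisfies
$$e\le \frac{1+3\lambda}{4}.$$
If the statistic is allowed to see the original data, as in the CRT and CPT, then $e\le\lambda$. Theorem 2 shows that both bounds are attained. Thus the sensitivity guaranteed by the results of [3] cannot be lowered at all without losing power.

At $\lambda=0$ the optimal scheme is symmetric in $X$ and $Y$. Its excess Type I error is bounded in finite samples by products of the two model errors (Theorem 1), which answers the question in [3]. It needs four times as many observations as the CRT. Theorem 4 shows that no scheme of sensitivity zero does better in the worst case, even at a single level and signal strength.

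## 2 Background

The observations $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, are i.i.d., and $\mathbf X,\mathbf Y,\mathbf Z$ denote the three data vectors. We are given working models $Q_X(\cdot|z)$ and $Q_Y(\cdot|z)$, chosen independently of the data. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.1 The CRT and the CPT

The CRT holds $(\mathbf Y,\mathbf Z)$ fixed and redraws $\mathbf X$ from $Q_X$. The CPT also holds the order statistics of $\mathbf X$ fixed. Both are valid whenever $Q_X$ is correct. The robustness bounds described above are Theorems 4 and 5 of [3]. Katsevich and Ramdas [11] study the optimal statistic and the local power of the CRT.

### 2.2 Doubly robust tests

Several tests are asymptotically valid when the product of the errors in $X|Z$ and $Y|Z$ is $o(n^{-1/2})$. They include the generalized covariance measure [19], the distilled CRT as analyzed by Niu et al. [15], the studentized permutation tests of Ai and Niu [1], and tests based on two generative models [20, 22]. Reyero-Lobo et al. [16] obtain a product bound in a sequential setting. Each of these guarantees uses the form of the statistic.

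The closest work for general statistics is the Maxway CRT of Li and Liu [13]. It covers statistics that depend on $Z$ through low-dimensional summaries. Its excess error is bounded by twice the product of two whole-sample total variation distances, plus a first-order term for a low-dimensional model.

Lower bounds for doubly robust estimation [2, 17] concern the rate at which the errors must vanish. We are not aware of earlier bounds on the power of all resampling schemes with a prescribed robustness.

## 3 Resampling schemes

A *resampling scheme* consists, for each $n$, of a randomized map from the data to a pair $(A,W)$ and a reference distribution $\kappa(\cdot|A)$. The variable $A$ is held fixed and includes $\mathbf Z$. Both $A$ and $W$ take values in arbitrary standard Borel spaces. Given a statistic $T$, we draw $W^{(1)},\dots,W^{(M)}$ independently from $\kappa(\cdot|A)$ and compute
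$$p=\frac{1+\sum_{m=1}^M \mathbf 1\{T(W^{(m)},A)\ge T(W,A)\}}{1+M}.$$
This p-value is valid for every $T$ if $W|A\sim\kappa(\cdot|A)$. In asymptotic statements, $M=M_n$ is any sequence tending to infinity.

The CRT has $W=\mathbf X$ and $A=(\mathbf Y,\mathbf Z)$. The CPT adds the order statistics to $A$. Its exchangeable sampler [3, Algorithm 2], an instance of the construction in [4], also adds the central permutation. We call a scheme *unmasked* if, as in these examples, $(A,W)$ determines the data. A general scheme may discard information and may combine observations in any way.

From now on, except in Theorem 1, we assume that $X$ and $Y$ are real, that the working models have continuous distribution functions, and that $Z\in\mathbb R^d$ has a fixed atomless law. The scheme may use this law. Let $P_0$ be the law under which $X$ and $Y$ are drawn independently from the working models given $Z$. Write $\mathbb E_0$ for its expectation and $\|\cdot\|$ for the norm of $L^2(P_0)$.

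- A *null sequence with error $c\ge0$* has $P_0$-densities $(1+a_n(x,z)/\sqrt n)(1+b_n(y,z)/\sqrt n)$. Here $a_n,b_n$ are uniformly bounded, $\mathbb E_0[a_n|Z]=\mathbb E_0[b_n|Z]=0$, and $\|a_n\|,\|b_n\|\le c$.
- An *alternative sequence with strength $h>0$* has $P_0$-densities $1+s_n(x,y,z)/\sqrt n$. Here $s_n$ is uniformly bounded, $\mathbb E_0[s_n|X,Z]=\mathbb E_0[s_n|Y,Z]=0$, and $\|s_n\|=h$. Both working models are exactly correct under these alternatives.

**Definition.** A scheme has *sensitivity at most $\lambda$* if, for all $\alpha\in(0,1)$ and $c\ge0$, every null sequence with error $c$ and every sequence of statistics satisfy
$$\limsup_n\mathbb P\{p\le\alpha\}\le\Phi(\sqrt\lambda\,c-z_\alpha).$$
It has *efficiency at least $e$* if, for all $\alpha\in(0,1)$ and $h>0$, every alternative sequence with strength $h$ admits statistics for which
$$\liminf_n\mathbb P\{p\le\alpha\}\ge\Phi(\sqrt e\,h-z_\alpha).$$

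The CRT and CPT have sensitivity at most one. This is the local form of Theorem 4 of [3], and it follows from their validity at $a_n=0$ and Lemma 2 in the appendix.

## 4 Attaining the trade-off

### 4.1 The twin test

For each $i$, draw a synthetic value from $Q_X(\cdot|Z_i)$, and let $(X_i^+,X_i^-)$ list it and $X_i$ in random order. Let $\sigma_i\in\{\pm1\}$ be the position of the real value. Independently, form $(Y_i^+,Y_i^-)$ and $\tau_i$ from $Y_i$ and $Q_Y(\cdot|Z_i)$. The *twin scheme* is
$$A=(X_i^+,X_i^-,Y_i^+,Y_i^-,Z_i)_{i\le n},\qquad W=(\sigma_i\tau_i)_{i\le n},$$
with $\kappa$ uniform on $\{\pm1\}^n$.

The statistic learns which $X$ value goes with which $Y$ value, but not which of the two pairs is real. The construction combines the masking used by knockoffs [5] with a local permutation test [12] on bins of size two.

Let $H_X(z)$ and $H_Y(z)$ be the Hellinger distances between the true and working conditional distributions, with the normalization $H^2=\int(\sqrt{q_\star}-\sqrt q)^2$.

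**Theorem 1.** *Under $H_0$, for any $n$, $M$, $\alpha$ and statistic $T$, the twin scheme satisfies*
$$\mathbb P\{p\le\alpha\mid\mathbf Z\}\le\alpha+\Big(2\sum_{i=1}^n H_X^2(Z_i)H_Y^2(Z_i)\Big)^{1/2}.$$

*Proof.* Condition on $\mathbf Z$. Put $u_i=\mathbb E[\sigma_i|X_i^+,X_i^-]$ and $v_i=\mathbb E[\tau_i|Y_i^+,Y_i^-]$, which are independent under $H_0$. Given $A$, the $W_i$ are independent with means $u_iv_i$. Bounding Kullback–Leibler divergence by chi-squared divergence, we see that the divergence of the law of $(A,W)$ from its version with fair signs is at most $\sum_i\mathbb Eu_i^2\,\mathbb Ev_i^2$.

Let $q_\star$ and $q$ be the true and working densities of $X_i$. The pair $(X_i^+,X_i^-)$ has density $(q_\star\otimes q+q\otimes q_\star)/2$, and
$$u_i=\frac{q_\star\otimes q-q\otimes q_\star}{q_\star\otimes q+q\otimes q_\star}.$$
Hence $\mathbb E\sqrt{1-u_i^2}=(1-H_X^2(Z_i)/2)^2$. Jensen's inequality gives
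$$\mathbb Eu_i^2\le1-(1-H_X^2(Z_i)/2)^4\le2H_X^2(Z_i),$$
and likewise for $v_i$. The p-value is valid for fair signs, so Pinsker's inequality finishes the proof. ∎

The test is therefore valid in finite samples if either model is correct. It is asymptotically valid if both Hellinger errors are $o(n^{-1/4})$ in $L^4$.

### 4.2 Combining the twin test with the CRT

The *$\lambda$-hybrid scheme* applies the CRT to the first $\lfloor\lambda n\rfloor$ observations and the twin scheme to the rest.

**Theorem 2.** *For $\lambda\in[0,1]$, the $\lambda$-hybrid scheme has sensitivity at most $\lambda$ and efficiency at least $(1+3\lambda)/4$. For $\lambda\in(0,1]$, the unmasked scheme that applies the CRT to $\lfloor\lambda n\rfloor$ observations and holds the rest fixed has sensitivity at most $\lambda$ and efficiency at least $\lambda$.*

This theorem and all later results are proved in Appendix A.

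## 5 Limits on robustness and power

One might hope to improve on the hybrid by using more synthetic values, by coupling them to the data, or by pooling observations as the CPT does. Our main theorem rules this out.

**Theorem 3.** *In the setting of Section 3, suppose that a resampling scheme has sensitivity at most $\lambda\in[0,1]$ and efficiency at least $e$. Then*
$$e\le\frac{1+3\lambda}{4}.$$
*If the scheme is unmasked, then $e\le\lambda$.*

The proof uses the efficiency guarantee at large $h$ and small $\alpha$. For doubly robust schemes, the bound holds separately at every $h$ and $\alpha$.

**Theorem 4.** *In the setting of Section 3, suppose that a resampling scheme has sensitivity zero. For every $h>0$ and $\alpha\in(0,1)$, there is an alternative sequence with strength $h$ under which every sequence of statistics satisfies*
$$\limsup_n\mathbb P\{p\le\alpha\}\le\Phi(h/2-z_\alpha).$$
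*If the scheme is unmasked, the right-hand side can be replaced by $\alpha$.*

The statistics here may be chosen with full knowledge of the alternative. By Theorem 2, the CRT achieves power $\Phi(h-z_\alpha)$ against the same sequence, and the twin test achieves $\Phi(h/2-z_\alpha)$. For $\alpha=0.05$ and $h=3$, these powers are about $0.91$ and $0.44$.

### 5.1 Where do the constants come from?

Discretize $X_i$ and $Y_i$. Their posterior law given $(A,W)$ is then a *probability matrix*, meaning a nonnegative matrix whose entries sum to one. Power requires this matrix to vary with $W$. Robustness requires its row and column sums to vary little. The next inequality gives the exact conflict between these requirements.

Write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\operatorname{Var}(\Gamma)=\mathbb E|\Gamma-\mathbb E\Gamma|^2$.

**Lemma 1.** *Let $\Gamma$ be a random probability matrix of any fixed finite size, with row sums $\mu$ and column sums $\nu$. Then*
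$$\operatorname{Var}(\Gamma)\le\tfrac14+\tfrac34\big(\operatorname{Var}(\mu)+\operatorname{Var}(\nu)\big).$$

There are two extremal examples. One is half of a uniformly random $2\times2$ permutation matrix, which corresponds to the twin test. The other, in the limit, is a unit mass placed uniformly along a long column, which corresponds to the CRT.

To pass from one observation to a general scheme, we turn model error into signal one observation at a time, tracking the mutual information with $W$. This follows Lindeberg's replacement method and the interpolation method for spin glasses [8]. The local expansion we use is a discrete form of the relation between information and estimation error in [9]. Random sign perturbations on small cells are a standard device in lower bounds; see, for example, [17].

## 6 Discussion

For unmasked schemes, a model for $Y|Z$ does not improve the worst-case trade-off, since running the CRT on part of the sample is already optimal. With masking, that model recovers exactly one quarter of the lost efficiency.

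The lower bounds depend on three features of the setting. First, the scheme does not depend on the statistic, so the bounds do not apply to the calibrations for particular statistics in Section 2.2. Second, our least favorable distributions vary rapidly with $z$, and smoothness could permit a better trade-off. Third, the working models are continuous, and the constants can differ on small alphabets. For $0<\lambda<1$, we have not determined the best power at one prescribed pair $(\alpha,h)$.

## A Proofs

### A.1 Proving that the trade-off is attained

We first record a standard consequence of the martingale central limit theorem. It is an asymptotic analogue of the composition rule for Gaussian trade-off curves [6].

**Lemma 2.** *Suppose that $d\mathbb P''/d\mathbb P'=\prod_{i\le n}(1+\xi_i)$, where the $\xi_i$ are martingale differences under $\mathbb P'$. Suppose that $|\xi_i|\le C/\sqrt n$ and that the conditional variances sum to at most $\sigma^2+o(1)$, with a deterministic $o(1)$. Then a test with rejection probability at most $\alpha+o(1)$ under $\mathbb P'$ has rejection probability at most $\Phi(\sigma-z_\alpha)+o(1)$ under $\mathbb P''$.*

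*Proof.* Fix $\rho>\sigma$. Append $n$ coins that are fair under $\mathbb P'$. Under $\mathbb P''$, give them the common bias that brings the sum of conditional variances to exactly $\rho^2$.

A martingale with uniformly vanishing increments and total conditional variance $\rho^2$ converges in law to $N(0,\rho^2)$ [10, Corollary 3.1]. Also $\sum\xi_i^2\to\rho^2$ in $L^2(\mathbb P')$. So the enlarged likelihood ratio $L$ satisfies $\log L\Rightarrow N(-\rho^2/2,\rho^2)$ under $\mathbb P'$.

For any $t>0$, the power is at most $t\alpha+1-\mathbb E'\min(L,t)+o(1)$. With $t=\exp(\rho z_\alpha-\rho^2/2)$, this tends to $\Phi(\rho-z_\alpha)$. Let $\rho\downarrow\sigma$. ∎

*Proof of Theorem 2.* Consider the hybrid under a null sequence with error $c$. Both squared Hellinger errors are uniformly $O(1/n)$. By the proof of Theorem 1, replacing the twin signs by fair signs changes the law of $(A,W)$ by $o(1)$ in total variation.

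If we also draw the first $\lfloor\lambda n\rfloor$ values of $X$ from $Q_X$, the test becomes valid. The likelihood ratio for this second change is $\prod_{i\le\lambda n}(1+a_n(X_i,Z_i)/\sqrt n)$. Lemma 2, with $\sigma^2=\lambda c^2$, gives the sensitivity bound.

Now consider an alternative sequence. Set
$$d_i=\frac14\sum_{\sigma,\tau\in\{\pm1\}}\sigma\tau\,s_n(X_i^\sigma,Y_i^\tau,Z_i),\qquad T=\sum_{i\le\lambda n}s_n(X_i,Y_i,Z_i)+\sum_{i>\lambda n}W_id_i.$$
The four terms of $d_i$ are orthogonal under $P_0$, so $\mathbb E_0d_i^2=h^2/4$. Relative to its law under $P_0$, the output of a twin observation has density $1+(\bar s_i+W_id_i)/\sqrt n$, where $\bar s_i$ is the average of the four values of $s_n$. Hence $W_id_i$ has mean $h^2/(4\sqrt n)$. Each CRT term has mean $h^2/\sqrt n$.

Put $e=\lambda+(1-\lambda)/4$. The central limit theorem gives $T/\sqrt n\Rightarrow N(eh^2,eh^2)$. Given $A$, a resampled value of $T$ is a sum of independent, bounded, centered terms, with variance $n(eh^2+o_P(1))$. By the Berry–Esseen theorem and $M\to\infty$,
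$$p=1-\Phi\big(T/(h\sqrt{en})\big)+o_P(1).$$
The power therefore tends to $\Phi(\sqrt e\,h-z_\alpha)$. For the unmasked scheme, omit the twin terms throughout. ∎

### A.2 Proving the variance inequality

*Proof of Lemma 1.* Write $\ell=\operatorname{Var}(\mu)+\operatorname{Var}(\nu)$. A *line* is a row or a column. Steps 1 and 4 use the mass-shifting idea of Motzkin and Straus [14].

**Step 1: reduction.** The function $4|\Gamma|^2-3|\mu|^2-3|\nu|^2$ is convex along a transfer of mass between two cells in a common line, since its quadratic coefficient is $8-6>0$. Replace $\Gamma$ by one of the two extreme transfers, chosen at random so as to preserve the mean. This shrinks the support and does not decrease $4\operatorname{Var}(\Gamma)-3\ell$. After finitely many such steps, each line of $\Gamma$ has at most one nonzero entry. We assume this from now on.

For a probability matrix $\gamma$, define
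$$\Lambda(\gamma)=1-2|\gamma\mathbf 1|^2-2|\gamma^\top\mathbf 1|^2+4|\gamma|^2.$$
Since $|\Gamma|=|\mu|=|\nu|$, we have $\Lambda(\Gamma)=1$. With $\gamma=\mathbb E\Gamma$, it follows that $4\operatorname{Var}(\Gamma)-2\ell=1-\Lambda(\gamma)$. It remains to prove
$$\Lambda(\gamma)+\ell\ge0.\tag{1}$$

Give each cell a row weight $s_{xy}$ and a column weight $t_{xy}$, with $s_{xy}^2+t_{xy}^2=2$. Then
$$2|\Gamma|^2=\sum_x\Big(\sum_ys_{xy}\Gamma_{xy}\Big)^2+\sum_y\Big(\sum_xt_{xy}\Gamma_{xy}\Big)^2,$$
so Jensen's inequality yields
$$\ell\ge\sum_x\Big(\sum_ys_{xy}\gamma_{xy}\Big)^2+\sum_y\Big(\sum_xt_{xy}\gamma_{xy}\Big)^2-|\gamma\mathbf 1|^2-|\gamma^\top\mathbf 1|^2.\tag{2}$$
All weights equal one unless otherwise specified.

After transposing and relabeling, let row 1 be a line of $\gamma$ of greatest mass $r$. Put $\theta=2r-1$. Let $u$ be this row, and let $v$ be the sum of the other rows.

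**Step 2: the case $\max_yv_y\le(1-r)/2$.** Expanding squares gives $\Lambda(\gamma)=2|u-v|^2-\theta^2-2\Sigma$, where
$$\Sigma=\sum_{\substack{x\ne x'\\x,x'\ne1}}\ \sum_{y,y'}\gamma_{xy}\gamma_{x'y'}\big(2\cdot\mathbf 1\{y=y'\}-1\big).$$
No $v_y$ exceeds the sum of the others, so these numbers are the side lengths of a possibly degenerate polygon. Choose unit complex numbers $\zeta_y$ with $\sum_yv_y\zeta_y=0$. Since $2\cdot\mathbf 1\{y=y'\}-1\le\operatorname{Re}(\zeta_y\bar\zeta_{y'})$,
$$\Sigma\le\Big|\sum_yv_y\zeta_y\Big|^2-\sum_{x\ne1}\Big|\sum_y\gamma_{xy}\zeta_y\Big|^2\le0.$$
Therefore
$$\Lambda(\gamma)\ge2|u-v|^2-\theta^2.\tag{3}$$

Suppose that $r\ge1/2$. In (2), give the cells of row 1 column weight $1-\delta$, where $\delta=\theta/r\in[0,1]$. Using $2\langle u,v\rangle\le r(1-r)$, we get
$$\begin{aligned}\ell&\ge(2\delta-\delta^2)r^2-2\delta\langle u,u+v\rangle+\delta^2|u|^2\\&\ge\theta^2-2\delta\langle u,u-v\rangle+\delta^2|u|^2\ \ge\ \theta^2-|u-v|^2.\end{aligned}$$
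Together with (3), this proves (1).

**Step 3: the case $\max_yv_y>(1-r)/2$.** Let column 1 attain the maximum, and write
$$\gamma=\begin{pmatrix}w&\tilde u^\top\\\tilde v&N\end{pmatrix}.$$
Let $U,V,R$ be the total masses of $\tilde u,\tilde v,N$. Then $U\ge V>R$. Let $N_r$ and $N_c$ be the row and column sums of $N$. Inclusion–exclusion gives $|N_r|^2+|N_c|^2\le R^2+|N|^2$. Substituting this and $1=(w+U+V+R)^2$ into $\Lambda$, we obtain
$$\begin{aligned}\Lambda(\gamma)\ge{}&(w+R-U-V)^2-2(U-R)^2-2(V-R)^2\\&+2|\tilde u-N_c|^2+2|\tilde v-N_r|^2.\end{aligned}\tag{4}$$

We choose the weights in (2) as follows.

- The cells of $\tilde u$ have column weight $t=\sqrt{R/U}$ and row weight $s=\sqrt{2-t^2}$.
- The cells of $\tilde v$ have row weight $t'=\sqrt{R/V}$ and column weight $s'=\sqrt{2-t'^2}$.
- The corner cell has row and column weights proportional to $(sU,s'V)$.

Put
$$K=U(U-R)+V(V-R),\qquad\eta=\sqrt{2(U^2+V^2+K)}-U-V.$$
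Since $s^2U^2+s'^2V^2=U^2+V^2+K$, inequality (2) becomes
$$\ell\ge2w\eta+K+|t\tilde u+N_c|^2-|\tilde u+N_c|^2+|t'\tilde v+N_r|^2-|\tilde v+N_r|^2.\tag{5}$$

The vector terms involving $\tilde u$ in (4) and (5) add up to
$$(1+t^2)|\tilde u|^2-2(3-t)\langle\tilde u,N_c\rangle+2|N_c|^2\ \ge\ -\frac{(1-t)(7+t)}{1+t^2}R^2\ \ge\ -2R(U-R).$$
The first inequality completes the square and uses $|N_c|\le R$. The second is trivial if $R=0$. Otherwise it follows from $U-R=R(1-t^2)/t^2$ and
$$2(1+t)(1+t^2)-t^2(7+t)=(1-t)(2+4t-t^2)\ge0.$$
The terms involving $\tilde v$ are at least $-2R(V-R)$ in the same way. Adding (4) and (5), and then minimizing over $w$, gives
$$\Lambda(\gamma)+\ell\ \ge\ 2w\eta+(w+R-U-V)^2-K\ \ge\ 2\eta(U+V-R)-\eta^2-K.$$

The last expression is homogeneous in $(U,V,R)$, so we may rescale to $U+V=1$. Put $b=1-2R\in[0,1]$ and $\Delta=(U-V)^2\in[0,b^2]$. Then $K=(b+\Delta)/2$ and $(1+\eta)^2=1+b+2\Delta$. The expression equals $(3+b)\eta-(3b+5\Delta)/2$, which is nonnegative if and only if
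$$4(3+b)^2(1+b+2\Delta)-(6+5b+5\Delta)^2\ge0.$$
The left-hand side is concave in $\Delta$. It equals $b^2(3+4b)$ at $\Delta=0$ and $b^2(1-b)(15+17b)$ at $\Delta=b^2$. This proves (1).

**Step 4: the case $r<1/2$.** We show that $\Lambda(\gamma)\ge0$. As long as every line has mass below $1/2$, the support contains two cells that share no line. The function $\Lambda$ is affine along a transfer between them. Move mass in a direction that does not increase $\Lambda$, until a cell empties or a line reaches mass $1/2$.

After finitely many moves we have $r=1/2$. The bounds (3) and (4) hold for any probability matrix in their respective cases. Now (3) gives $\Lambda\ge0$. In the case of (4), we have $w+U=V+R$, so $\Lambda\ge2(U-R)^2-2(V-R)^2\ge0$. ∎

### A.3 Proving the lower bounds

**Random perturbations.** Fix $c,h>0$ and an even integer $k$, and put $\omega=k/(k-1)$. Let $x_i\in\{1,\dots,k\}$ record which of $k$ equal-probability quantile bins of $Q_X(\cdot|Z_i)$ contains $X_i$. Define $y_i$ in the same way. Under $P_0$, these labels are uniform and independent given $\mathbf Z$.

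Let $\mathcal F$ be the set of vectors in $\{\pm1\}^k$ that sum to zero. A uniform $f\in\mathcal F$ has covariance $\omega(\mathrm{Id}-\mathbf 1\mathbf 1^\top/k)$. So, for independent uniform $f,g$, any vector $d$ summing to zero and any matrix $D$,
$$\mathbb E(d^\top f)^2=\omega|d|^2,\qquad\mathbb E(f^\top Dg)^2\le\omega^2|D|^2.\tag{6}$$

Partition the space of $Z$ into $n^3$ regions of equal probability. A *pattern* $\vartheta$ assigns a pair $(f,g)\in\mathcal F^2$ to each region. It defines a null law with error $c$ through $a_n=cf(x)$ and $b_n=cg(y)$. It also defines an alternative with strength $h$ through $s_n=hf(x)g(y)$. Here $x,y$ are the bin labels, and $(f,g)$ is the pair assigned to the region containing $z$.

We work with the following auxiliary law $\mathbb P$. Draw the data from $P_0$ and run the scheme. Given the data, and independently of everything else, draw $G_i,S_i\in\mathcal F^2$ for $i\le n$ with respective densities
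$$\Big(1+\frac{cf(x_i)}{\sqrt n}\Big)\Big(1+\frac{cg(y_i)}{\sqrt n}\Big)\qquad\text{and}\qquad1+\frac{hf(x_i)g(y_i)}{\sqrt n}$$
relative to the uniform law. Write $G=(G_i)_{i\le n}$ and $S=(S_i)_{i\le n}$.

Build a pattern by placing $G_i$ in the region of $Z_i$ and filling the other regions uniformly at random. By Bayes' rule, this is equivalent to drawing a uniform pattern and then sampling the data from its null law, except on the event that two $Z_i$ share a region. That event has probability at most $1/n$. The same correspondence holds between $S$ and the alternatives.

The definitions in Section 3 allow arbitrary sequences. Their guarantees therefore hold uniformly over patterns, and the sensitivity bound holds uniformly over statistics, including randomized ones. Mutual information under $\mathbb P$ is denoted by $\mathrm{MI}$.

**Lemma 3.** *If the scheme has sensitivity at most $\lambda$, then*
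$$\limsup_n\mathrm{MI}(W;G\mid A)\le\tfrac12(\sqrt\lambda\,c+1)^2+3.$$

*Proof.* Let $\bar\kappa(\cdot|A)$ be the average of $\kappa(\cdot|A)$ and the law of $W$ given $A$. Let $T$ be the density of $W$ given $(A,G)$ relative to $\bar\kappa$. Then $\mathrm{MI}(W;G|A)\le\mathbb E\log T$. For a fixed pattern, $G$ is a function of $\mathbf Z$, so $T$ is a permissible statistic.

Fix $t>0$. Since $\int T\,d\kappa\le2$, Markov's inequality shows that, on $\{T>\exp(t)\}$, a copy reaches the observed value with probability at most $2\exp(-t)$. As $M\to\infty$, on this event we have $p\le4\exp(-t)$ with conditional probability tending to one. Let $\xi\sim N(\sqrt\lambda\,c,1)$. The sensitivity bound gives
$$\limsup_n\mathbb P\{\log T>t\}\le\Pr\{1-\Phi(\xi)\le4\exp(-t)\}.\tag{7}$$

To integrate (7), we need a uniform tail bound. Let $\rho'$ and $\rho$ be the densities of $G$, relative to the uniform law, given $(A,W)$ and given $A$. Then $T\le2\rho'(G)/\rho(G)$. We have $\mathbb E[1/\rho(G)]=1$, and Jensen's inequality gives $\mathbb E\rho'(G)\le(1+c^2/n)^{2n}$. By Cauchy–Schwarz, $\mathbb E\sqrt T\le\sqrt2\exp(c^2)$. The reverse Fatou lemma now yields
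$$\limsup_n\mathbb E\log T\le\log4-\mathbb E\log(1-\Phi(\xi)).$$
The claim follows from the bound $-\log(1-\Phi(t))\le(t+1)^2/2+1$, valid for all real $t$. ∎

**Information in one observation.** For $I,J\subseteq\{1,\dots,n\}$, let $\mathcal H$ be generated by $(A,G_I,S_J)$. Let $\Gamma_i$ be the conditional law of $(x_i,y_i)$ given $\mathcal H$ and $W$, with row sums $\mu_i$ and column sums $\nu_i$. A bar denotes conditional expectation given $\mathcal H$. Put
$$v_i(I,J)=\mathbb E|\Gamma_i-\bar\Gamma_i|^2,\qquad\ell_i(I,J)=\mathbb E|\mu_i-\bar\mu_i|^2+\mathbb E|\nu_i-\bar\nu_i|^2\le2.$$

If $i\notin I$, the density of $G_i$ given $\mathcal H$ and $W$ is $1+c(\mu_i^\top f+\nu_i^\top g)/\sqrt n+O(1/n)$. If $i\notin J$, that of $S_i$ is $1+hf^\top\Gamma_ig/\sqrt n$. The densities given $\mathcal H$ alone are obtained by adding bars.

When two densities are uniformly $1+O(n^{-1/2})$, their Kullback–Leibler divergence is half their squared $L^2$ distance, up to $O(n^{-3/2})$. Thus (6) gives
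$$\mathrm{MI}(W;G_i\mid\mathcal H)=\frac{\omega c^2}{2n}\ell_i(I,J)+O(n^{-3/2})\qquad(i\notin I),\tag{8}$$
$$\mathrm{MI}(W;S_i\mid\mathcal H)\le\frac{\omega^2h^2}{2n}v_i(I,J)+O(n^{-3/2})\qquad(i\notin J).\tag{9}$$
The implied constants depend only on $c$ and $h$.

*Proof of Theorem 3.* Take $c^2=3\omega h^2/4$, and define
$$F_i=\mathrm{MI}(W;S_1,\dots,S_i,G_{i+1},\dots,G_n\mid A).$$
With $I=\{i+1,\dots,n\}$ and $J=\{1,\dots,i-1\}$, the chain rule gives
$$F_i-F_{i-1}=\mathrm{MI}(W;S_i\mid\mathcal H)-\mathrm{MI}(W;G_i\mid\mathcal H).$$
Lemma 1, applied conditionally on $\mathcal H$, shows that $v_i-\frac34\ell_i\le\frac14$. By (8) and (9), each increment is at most $\omega^2h^2/(8n)+O(n^{-3/2})$. Summing over $i$ and applying Lemma 3, we find
$$\limsup_n\mathrm{MI}(W;S\mid A)\le\frac{\omega^2h^2}{8}+\frac12(\sqrt\lambda\,c+1)^2+3.\tag{10}$$

For a lower bound, assume $e>0$ and $h>1/e$, and choose $\alpha$ so that $z_\alpha=\sqrt e\,h-\sqrt h>0$. By efficiency, each pattern $\vartheta$ has a statistic $T_\vartheta$ with power at least $\Phi(\sqrt h)-o(1)$, uniformly in $\vartheta$. Build $\vartheta$ from $S$ and run the test with $T_\vartheta$. Under $\mathbb P$, it rejects with probability at least $\Phi(\sqrt h)-o(1)$.

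Next, replace $S$ by a fresh draw from its conditional law given $A$. Then $T_\vartheta$ is a randomized statistic applied to data from $P_0$. The sensitivity bound with error zero shows that the rejection probability is now at most $\alpha+o(1)$.

The divergence between these two laws of $(A,W,S)$ is $\mathrm{MI}(W;S|A)$. The divergence of Bernoulli$(\beta)$ from Bernoulli$(\beta')$ is at least $\beta\log(1/\beta')-\log2$. Data processing and $\alpha\le\exp(-z_\alpha^2/2)$ therefore give
$$\liminf_n\mathrm{MI}(W;S\mid A)\ge\tfrac12\Phi(\sqrt h)(\sqrt e\,h-\sqrt h)^2-\log2.$$
Compare this with (10), divide by $h^2/2$, and let $h\to\infty$. We obtain $e\le(\omega^2+3\lambda\omega)/4$. Letting $k\to\infty$ proves the first claim.

For an unmasked scheme, $\Gamma_i$ is a point mass. Its conditional variance is the probability that two conditionally independent copies of the cell differ. Different cells differ in row or in column, so $v_i\le\ell_i$. Taking $c^2=\omega h^2$ then gives (10) without its first term, and hence $e\le\lambda\omega$. Again let $k\to\infty$. ∎

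*Proof of Theorem 4.* Let $\beta_n$ be the infimum, over alternatives with $|s_n|\equiv h$, of the supremum of the power over statistics. It suffices to bound $\limsup_n\beta_n$. For each pattern, choose $T_\vartheta$ with power at least $\beta_n-1/n$. The test that builds $\vartheta$ from $S$ and uses $T_\vartheta$ rejects with $\mathbb P$-probability at least $\beta_n-o(1)$.

**Step 1: making the margins stable.** Let $c$ be large, and put $B=h^2+4$ and $\epsilon=(2B+3)/c$. The mutual information between $S$ and the data is at most $h^2$, by the chi-squared bound for each $S_i$. Lemma 3 with $\lambda=0$ therefore gives $\mathrm{MI}(W;G,S|A)\le B$ for large $n$.

Fix $J$, and reveal $\lceil n/c\rceil$ of the $G_i$ in uniformly random order. Let $I$ be the set revealed before a uniformly chosen step. By the chain rule and (8), the next index $i$ has $\mathbb E\,\ell_i(I,J)\le2B/c+o(1)$. This index is uniform outside $I$, and $|I|\le n/c$. Hence, for large $n$ and every $J$,
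$$\mathbb E_I\,\frac1n\sum_{i=1}^n\ell_i(I,J)\le\epsilon.$$

Now take an independent uniform ordering, and let $J$ consist of its first $t$ indices. The next index $i$ has $\mathbb E\,\ell_i(I,J)\le\min\{2,\epsilon n/(n-t)\}$. The average of this bound over $0\le t<n$ is at most $3\sqrt\epsilon$. We can therefore fix a set $I$ and relabel the observations so that
$$\frac1n\sum_{i=1}^n\ell_i(I,\{1,\dots,i-1\})\le3\sqrt\epsilon.\tag{11}$$
From here on, $\Gamma_i$, $\mu_i$, $\nu_i$ and their barred versions refer to this $I$ and to $J=\{1,\dots,i-1\}$.

**Step 2: two comparison laws.** Under $\mathbb P$, we can first draw $(A,W,G_I)$ and then draw $S_1,\dots,S_n$ in turn, with densities $1+hf^\top\Gamma_ig/\sqrt n$. Define $\mathbb P'$ and $\mathbb P''$ by replacing $\Gamma_i$ in this description with, respectively,
$$\bar\mu_i\bar\nu_i^\top\qquad\text{and}\qquad\Gamma_i-\mu_i\nu_i^\top+\bar\mu_i\bar\nu_i^\top.$$
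For large $n$, these choices give positive probability densities. They are defined for every history $(S_1,\dots,S_{i-1})$, since each history has positive conditional probability under $\mathbb P$.

We have $|\mu_i\nu_i^\top-\bar\mu_i\bar\nu_i^\top|\le|\mu_i-\bar\mu_i|+|\nu_i-\bar\nu_i|$. The chain rule, (6) and (11) then give
$$d_{\mathrm{KL}}(\mathbb P,\mathbb P'')\le3\omega^2h^2\sqrt\epsilon+o(1).\tag{12}$$

Under $\mathbb P'$, the vector $S$ is generated from $(A,G_I)$ and independent randomness. Up to $o(1)$ in total variation, $(A,W,G_I)$ comes from a uniform null pattern with error $c$. Given that pattern, $G_I$ is a function of $A$, so $T_\vartheta$ is a randomized statistic. Since the sensitivity is zero, the rejection probability under $\mathbb P'$ is at most $\alpha+o(1)$.

**Step 3: bounding the remaining signal.** Every probability matrix $\Gamma$ with margins $\mu,\nu$ satisfies
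$$|\Gamma-\mu\nu^\top|^2\le|\operatorname{diag}(\mu)-\mu\mu^\top|\cdot|\operatorname{diag}(\nu)-\nu\nu^\top|\le\tfrac14.\tag{13}$$
The first inequality is the Cauchy–Schwarz inequality for distance covariance [21], or equivalently for the Hilbert–Schmidt independence criterion [7, 18]. To see it directly, take two independent cells from $\Gamma$. Let $D_x$ and $D_y$ be the differences of their row and column indicator vectors. With primes denoting an independent copy,
$$4|\Gamma-\mu\nu^\top|^2=\mathbb E\big[\langle D_x,D_x'\rangle\langle D_y,D_y'\rangle\big],$$
and Cauchy–Schwarz applies. For the second inequality, $\sum_x\mu_x^3\ge|\mu|^4$ gives
$$|\operatorname{diag}(\mu)-\mu\mu^\top|^2=|\mu|^2-2\sum_x\mu_x^3+|\mu|^4\le|\mu|^2-|\mu|^4\le\tfrac14.$$

Writing $S_i=(f_i,g_i)$, we have $d\mathbb P''/d\mathbb P'=\prod_i(1+\xi_i)$, where
$$\xi_i=\frac{h\,f_i^\top(\Gamma_i-\mu_i\nu_i^\top)g_i}{\sqrt n+h\,f_i^\top\bar\mu_i\bar\nu_i^\top g_i}.$$
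These are martingale differences under $\mathbb P'$, of size $O(n^{-1/2})$. By (6) and (13), their conditional variances sum to at most $\omega^2h^2/4+o(1)$. Lemma 2, (12) and Pinsker's inequality now give
$$\limsup_n\beta_n\le\Phi(\omega h/2-z_\alpha)+2\omega h\,\epsilon^{1/4}.$$
Letting $c\to\infty$ and then $k\to\infty$ proves the first claim.

For an unmasked scheme, $\Gamma_i=\mu_i\nu_i^\top$. Then $\mathbb P''=\mathbb P'$, and the first term in the last bound can be replaced by $\alpha$. ∎
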